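\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\Sx}{\mathbb S}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Finite sampling and independent draws:\\
the limits of the Bernoulli representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypergeometric variable is distributed as a sum of independent Bernoulli
variables. Greene and Wellner use this fact to put the exact finite-sampling
correction into an exponential bound. We study how far it extends to urns with
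$d$ colours, that is, to the finite-sampling empirical distribution function at
$d-1$ points. Let $\Delta$ be the total variation distance from the colour
counts of $n$ draws without replacement to the nearest law of counts of $n$
independent, not necessarily identically distributed, draws. Let $n\to\infty$
with a fixed sampling fraction $f\in(0,1)$ and fixed colour proportions, the
smallest being $p_*>0$. We prove that $\Delta\ge cn^{-3/2}$ for $d=5$ and
$\Delta\ge c/n$ for $d\ge6$, and that both orders are attained when
$f\le p_*/25$. For $d=3$, $\Delta$ decays faster than every power of $n$ if and
only if $f\le p_*$. For $d=4$ it does so when $f\le p_*/4$. For $d\ge5$,
independent draws which merely dominate the joint moment generating function
must inflate some variance by a fixed factor.
\end{abstract}

\section{Introduction: the Bernoulli representation of the hypergeometric
distribution}

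Suppose that an urn holds $N$ balls, of which $N_j$ have colour $j$,
$1\le j\le d$. Draw $n$ balls without replacement, and let $H=(H_1,\dots,H_d)$
count the colours drawn. For two colours the dependence between the draws can
be removed entirely.

\begin{thm}[Vatutin and Mikhailov \cite{VM}; Ehm \cite{Ehm}]\label{thm:ehm}
Let $d=2$ and $1\le n\le N_1\wedge N_2$. Then $H_1$ has the law of the number
of successes in $n$ independent trials with suitable success probabilities.
\end{thm}

This is Theorem 1 of Greene and Wellner \cite{GW16}; see also \cite{GW17}. They
combine it with Bennett's inequality to obtain their Corollaries 1 and 2. The
independent trials have the same total variance as $H_1$, so these bounds carry
the exact correction factor $1-f_n=(N-n)/(N-1)$. Hoeffding's comparison with
sampling with replacement \cite{Hoef} applies to every population, but it
discards this factor.

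Greene and Wellner go on to observe that the empirical distribution function
$\FF_n$ of the sample is hypergeometric, up to scaling, at each fixed point.
They then conjecture bounds with the factor $1-f_n$ for the whole process. It is
natural to ask whether Theorem~\ref{thm:ehm} can itself be improved from one
point to several. Is $(\FF_n(t_1),\dots,\FF_n(t_{d-1}))$ distributed, exactly
or nearly, as it would be for $n$ independent observations? The points cut the
population into $d$ colours, so this is a question about $H$.

Some notation: $\Sx$ is the simplex of probability vectors in $\RR^d$, with
vertices $e_1,\dots,e_d$. A \emph{scheme} is a list
$u^{(1)},\dots,u^{(n)}\in\Sx$, which we identify with its empirical measure
$\nu$. Its count vector $S$ is a sum of $n$ independent vectors, the $i$th of
which equals $e_j$ with probability $u^{(i)}_j$. We study
\[
\Delta_N\equiv\min_{\text{schemes}}\,d_{TV}(H,S)
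\]
when $d$ is fixed, $N\to\infty$, and
\begin{equation}\label{regime}
n=fN+O(1),\qquad N_j=p_jN+O(1),\qquad 0<f<1,\qquad p_*\equiv\min_jp_j>0 .
\end{equation}
All asymptotic statements assume \eqref{regime}, and constants may depend on
the sequence of urns. We write $g\equiv1-f$.

For $f\le p_*/25$ and large $N$, the answer is as follows.
\[
\begin{array}{|c|c|c|c|c|}\hline
d&2&3,\ 4&5&6\text{ or more}\\ \hline
\Delta_N&0&\text{positive, but }O(n^{-k})\text{ for every }k
&\asymp n^{-3/2}&\asymp n^{-1}\\ \hline
\end{array}
\]
The lower bounds for $d\ge5$ hold for every $f$ (Theorem~\ref{thm:five}).
For $d\ge5$ we also show that the exact correction cannot be rescued by
weakening equality in law to domination of joint moment generating functions
(Theorem~\ref{thm:mgf}). For $d=3$, approximation to all orders is possible
precisely when $f\le p_*$ (Theorem~\ref{thm:three}). This is the limiting form
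of the hypothesis of Theorem~\ref{thm:ehm}.

Earlier work compares $H$ with identically distributed draws \cite{DF,HM} or
with Gaussian laws \cite{GLP,Oui}. Under \eqref{regime} the first comparison
has an error which does not tend to zero, because the covariances differ
asymptotically by the factor $g$. The laws of the vectors $S$ are called
Poisson multinomial distributions; see \cite{DKT,DKS}. We know of no earlier
quantitative lower bound on the distance from $H$ to this class, and of no
earlier upper bound of smaller order than $n^{-1/2}$ for $d\ge3$.

\section{Independent draws and moment problem connections}

Let $G_N(x)=E\prod_jx_j^{H_j}$ and $\one=(1,\dots,1)$. For $x\in\CC^d$ put
$Q(z)=\prod_j(z-x_j)^{N_j}$. Leibniz's rule gives
\begin{equation}\label{deriv}
G_N(z\one-x)=\frac{n!}{N!}\,Q^{(N-n)}(z)\equiv\prod_{i=1}^n(z-\lambda_i(x)),
\end{equation}
and $|\lambda_i(x)|\le\|x\|_\infty$ by the Gauss--Lucas theorem. A scheme has
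generating function $\prod_i\ip{u^{(i)}}{x}$. The question of exact
representation is quickly settled.

\begin{prop}\label{prop:exact}
If $d\ge3$ and $2\le n\le\min_jN_j$, then $\Delta_N>0$.
\end{prop}

\begin{proof}[\bf Proof]
Otherwise $G_N$ is a product of real linear forms. Two of them have a common
real zero $x\ne0$, so $0$ is a multiple zero of $Q^{(N-n)}$. By Rolle's
theorem, a multiple zero of the derivative of a real-rooted polynomial is a
zero of that polynomial. Hence $Q$ vanishes at $0$ to order at least $N-n+2$.
But if $x_j\neq0$, this order is at most $N-N_j\le N-n$.
\end{proof}

Let $\cP_k$ be the space of polynomials of degree at most $k$ on the hyperplane
$\sum_ju_j=1$. Define a linear functional $L_N$ by
\[
L_N(\ip ux^k)=\frac1n\sum_{i=1}^n\lambda_i(x)^k,\qquad k\ge0 .
\]
The right side is a form of degree $k$ in $x$, so comparing coefficients
defines $L_N$ on monomials. Since $\lambda_i(x+s\one)=\lambda_i(x)+s$,
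differentiating in $s$ gives $L_N(h\sum_ju_j)=L_N(h)$. Thus $L_N$ is well
defined on each $\cP_k$.

The next lemma is a form of the known correspondence between repeated
differentiation and free compression \cite{Ste,HK,AGP,NS}. We include a proof
because we need the rate.

\begin{lem}\label{lem:limit}
There is a linear functional $L$ such that $L_N(h)=L(h)+O(1/N)$ for every
polynomial $h$. With $\Gamma(\omega)=\sum_jp_j/(\omega-x_j)$ and
$z(\omega)=\omega-g/\Gamma(\omega)$,
\begin{equation}\label{subord}
f\sum_{k\ge0}L(\ip ux^k)\,z(\omega)^{-k-1}=\Gamma(\omega)
\qquad\text{for large }|\omega| .
\end{equation}
\end{lem}

\begin{proof}[\bf Proof]
Expand $U_r=N^{-1}Q^{(r+1)}/Q^{(r)}$ in powers of $1/z$, for $0\le r\le N-n$.
Then $U_{r+1}=U_r+N^{-1}U_r'/U_r$. The first $k$ coefficients of $U'/U$ are
polynomials in the first $k$ coefficients of $U$ and in the reciprocal of the
leading one. For $U_r$ these coefficients are bounded, and the leading one is
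$1-r/N\ge n/N$. The recursion is therefore Euler's method, with step $1/N$, for
the smooth finite-dimensional system obtained by truncating
$\partial_\tau U=U'/U$.

The initial value is $\Gamma+O(1/N)$. The solution starting at $\Gamma$ is
given for $\tau<1$ by $U(\tau,\omega-\tau/\Gamma(\omega))=\Gamma(\omega)$, as
differentiation in $\tau$ shows. Hence $U_{N-n}=U(g,\cdot)+O(1/N)$
coefficientwise. Finally, $U_{N-n}=(n/N)\sum_kL_N(\ip ux^k)z^{-k-1}$.
\end{proof}

Let $J$ be a colour with law $p$, and set $\mu_k=E(x_J-\ip px)^k$ and
$m_k=L(\ip{u-p}x^k)$. We may take $\ip px=0$. Write
$\Gamma^{-1}(w)=1/w+\sum_{k\ge2}\kappa_kw^{k-1}$. Series inversion gives
$\mu_2=\kappa_2$, $\mu_3=\kappa_3$, $\mu_4=\kappa_4+2\kappa_2^2$ and
$\mu_5=\kappa_5+5\kappa_2\kappa_3$. By \eqref{subord}, the inverse of
$\sum_km_kz^{-k-1}$ is
$\Gamma^{-1}(fw)-g/(fw)=1/w+\sum_kf^{k-1}\kappa_kw^{k-1}$. Thus $m_1=0$ and
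\begin{equation}\label{moments}
m_2=f\mu_2,\quad m_3=f^2\mu_3,\quad m_4=f^3\mu_4+2f^2g\mu_2^2,\quad
m_5=f^4\mu_5+5f^3g\mu_2\mu_3 .
\end{equation}

The size of $\Delta_N$ is governed by how many moments of $L$ belong to a
probability measure on $\Sx$. Moment matching and Fourier estimates are
standard tools for comparing two Poisson multinomial laws \cite{DKS}. Here one
of the two sets of moments need not come from a measure.

\begin{lem}\label{lem:reduce}
Let $k\ge2$.\\
(a) If no probability measure on $\Sx$ agrees with $L$ on $\cP_k$, then
$\liminf n^{(k-2)/2}\Delta_N>0$.\\
(b) If schemes $\nu_N$ satisfy $(\nu_N-L_N)(h)=O(n^{-(k+1-l)/2})$ for each
$h\in\cP_l$ and $1\le l\le k$, then $d_{TV}(H,S)=O(n^{-(k-1)/2})$.
\end{lem}

\begin{proof}[\bf Proof]
Let $M$ be $L_N$, $L$, or a probability measure on $\Sx$. With
$e^\theta=(e^{\theta_j})_j$, put
\[
\Lambda_M(\theta)=\sum_{l\ge1}\frac{(-1)^{l-1}}l\,M(\ip u{e^\theta-\one}^l).
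\]
These functions are analytic and uniformly bounded on the complex polydisc
$\|\theta\|_\infty\le1/2$. There $Ee^{\ip\theta H}=e^{n\Lambda_{L_N}(\theta)}$
by \eqref{deriv}, and $Ee^{\ip\theta S}=e^{n\Lambda_\nu(\theta)}$. The Taylor
term of degree $l$ of $\Lambda_M-\Lambda_{M'}$ depends linearly on the
restriction of $M-M'$ to $\cP_l$. If $M=M'$ on $\cP_{l-1}$, this term is
\begin{equation}\label{lead}
(-1)^{l-1}\,l^{-1}(M-M')(\ip u\theta^l).
\end{equation}
Write $R=\Lambda_{\nu_N}-\Lambda_{L_N}$, with Taylor terms $R_l$.

(a) Suppose that $\Delta_N=o(n^{1-k/2})$ along a subsequence. We may assume
that optimal schemes $\nu_N$ converge weakly to some $\nu$. For real
$\|\theta\|_\infty\le1$ we have $|Ee^{i\ip\theta H/\sqrt n}|\ge c>0$, since the
linear term of the exponent is imaginary and the rest is bounded. Hence
$\exp(nR(i\theta/\sqrt n))=1+O(\Delta_N)$ uniformly. By continuity from
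$\theta=0$, it follows that $nR(i\theta/\sqrt n)=O(\Delta_N)$. Therefore
\[
\sum_{l=1}^kn^{1-l/2}R_l(i\theta)=O(\Delta_N+n^{-(k-1)/2})=o(n^{1-k/2}).
\]
All norms on polynomials of degree at most $k$ are equivalent, so $R_l\to0$ for
each $l\le k$. By \eqref{lead} and induction, $\nu=L$ on $\cP_k$. This is a
contradiction.

(b) Put $D=d-1$ and drop the last coordinate of $H$ and $S$. The last
coordinate of each dual variable is then $0$. For $w\in\mathbb Z^D$ let
$a(w)=P(H=w)-P(S=w)$, and let $\hat a(\zeta)=\sum_wa(w)e^{\ip\zeta{w-EH}}$. We
claim that
\begin{equation}\label{fourier}
|\hat a(\zeta)|\le Cn^{-(k-1)/2}e^{-cn|\theta|^2}
\end{equation}
for $\zeta=\eta+i\theta$ with $\eta,\theta$ real,
$\|\eta\|_\infty\le n^{-1/2}$ and $\|\theta\|_\infty\le4$.

First let $|\theta|\le\delta$, where $\delta$ is a small constant. By
\eqref{moments}, the Hessian of $\Lambda_{L_N}$ at $0$ tends to $g\Cov(e_J)$,
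which is positive definite on $\RR^D$. Hence
$|Ee^{\ip\zeta{H-EH}}|\le Ce^{-3cn|\theta|^2}$. The hypothesis and Taylor's
theorem give
\[
|nR(\zeta)|\le Cn^{-(k-1)/2}(1+\sqrt n|\theta|)^{k+1}\le C'+cn|\theta|^2 .
\]
Now \eqref{fourier} follows from $|1-e^{nR}|\le|nR|e^{|nR|}$.

Next let $|\theta|>\delta$. Centering costs a factor $e^{O(\sqrt n)}$, so it
suffices to show that both generating functions are exponentially small at
$e^\zeta$. For $S$ this follows from
\[
|\ip u{e^\zeta}|\le1+Cn^{-1/2}-\sum_{j<l}u_ju_l(1-\cos(\theta_j-\theta_l))
\]
and $\nu_N(u_ju_l)\to gp_jp_l>0$. For $H$, Cauchy's coefficient formula and the
bound $P(\mathrm{Bin}(N,n/N)=n)\ge1/(N+1)$ give
\[
|G_N(e^\zeta)|\le(N+1)\max_{|z|=1}\prod_j
\Big|1-\frac nN+\frac nNze^{\zeta_j}\Big|^{N_j}.
\]
Every base is at most $1+Cn^{-1/2}$. At least one is at most $1-c'$, because
the numbers $ze^{i\theta_j}$ cannot all be near $1$. This proves
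\eqref{fourier}, after decreasing $c$.

By Cauchy's estimates on polydiscs of radius $n^{-1/2}$, a bound of the form
\eqref{fourier} holds for $n^{-|\alpha|/2}\partial^\alpha\hat a(i\theta)$
whenever $\theta\in[-\pi,\pi]^D$ and $|\alpha|\le D$. Parseval's identity
yields
\[
\sum_w(1+|w-EH|^2/n)^Da(w)^2\le Cn^{-(k-1)-D/2}.
\]
Since $\sum_w(1+|w-EH|^2/n)^{-D}=O(n^{D/2})$, the Cauchy--Schwarz inequality
completes the proof.
\end{proof}

It remains to turn a measure into a scheme. Case (iii) below is in the spirit
of the averaging sets of Seymour and Zaslavsky \cite{SZ}. Interiors of subsets
of $\Sx$ are taken relative to the hyperplane.

\begin{lem}\label{lem:scheme}
Suppose that a probability measure $\rho$ on $\Sx$ agrees with $L$ on $\cP_k$.
Then $\Delta_N=O(n^{-(k-1)/2})$ in each of the following cases:\\
(i) $k=2$ or $k=3$;\\
(ii) $k=4$, and $\rho$ is carried by the interior of $\Sx$;\\
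(iii) $k\ge2$, and the support of $\rho$ has nonempty interior.
\end{lem}

\begin{proof}[\bf Proof]
In cases (i) and (ii), Carath\'eodory's theorem lets us assume that $\rho$
consists of finitely many atoms, which are interior in case (ii). Rounding the
weights gives schemes with $\nu_N-L_N=O(1/n)$ on $\cP_k$.

In case (i), replace each point $u$ by $(1-K/n)u+(K/n)v_N$, where
$v_N=\nu_N(u)+(n/K)(L_N-\nu_N)(u)$. If the constant $K$ is large, then
$v_N\in\Sx$ for large $N$. The first moments now agree exactly.

In case (ii), the covariance matrices of $\nu_N$ and $L_N$ are both
$f\Cov(e_J)+O(1/n)$, and this limit is nonsingular on the hyperplane. So an
affine map within $O(1/n)$ of the identity makes the moments of orders one and
two agree exactly, and it keeps the atoms in $\Sx$. In both cases the remaining
errors are still $O(1/n)$, and Lemma~\ref{lem:reduce}(b) applies.

In case (iii), let $v(u)\in\RR^m$ list the nonconstant monomials of degree at
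most $k$ in $u_1,\dots,u_{d-1}$. The point $L(v)$ is interior to the convex
hull of $v(\Sx)$, since a supporting hyperplane would give a nonzero polynomial
vanishing on the support of $\rho$. The first partial derivatives of $v$ at
interior points span $\RR^m$. By the inverse function theorem, the sum of $m$
copies of $v(\Sx)$ contains a ball $B(b,r)$. Hence the sum of $\ell m$ copies
contains $B(\ell b,\ell r)$.

Put $K=(m+1)\max_\Sx|v|$ and fix an integer $\ell>K/r$. For large $N$, the
vector $(nL_N(v)-\ell b)/(n-\ell m)$ is a convex combination of $m+1$ points of
$v(\Sx)$. Rounding gives $n-\ell m$ points whose $v$-values sum to within $K$
of $nL_N(v)-\ell b$. The other $\ell m$ points can be chosen to make the total
exactly $nL_N(v)$. Then $\nu_N=L_N$ on $\cP_k$, and Lemma~\ref{lem:reduce}(b)
applies.
\end{proof}

\section{Lower bounds and matching schemes when $d\ge5$}

\begin{thm}\label{thm:five}
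A. For all $f$ and $p$ as in \eqref{regime},
\[
\liminf n^{3/2}\Delta_N>0\quad\text{if }d=5,\qquad
\liminf n\Delta_N>0\quad\text{if }d\ge6 .
\]
B. For any $d$, $\Delta_N=O(n^{-1})$ if $f\le p_*/4$ or if $1/f$ is an
integer.\\
C. If $d=5$ and $f\le p_*/25$, then $\Delta_N=O(n^{-3/2})$.
\end{thm}

\begin{proof}[\bf Proof]
Use the coordinate $y=u-p$ on the hyperplane, which has dimension $D=d-1$. In
this section, norms and the Laplacian $\nabla^2$ refer to the inner product
$y\cdot y'=\sum_jy_jy_j'/p_j$. Put $\xi=e_J-p$ and $b=(1-dp_j)_j$. Since
$\xi\cdot\theta=\theta_J/p_J$ whenever $\sum_j\theta_j=0$, we have
\[
E\xi=0,\qquad E(\xi\cdot\theta)^2=|\theta|^2,\qquad
|\xi|^2=p_J^{-1}-1=D+b\cdot\xi .
\]
Testing on the powers $(y\cdot\theta)^k$ shows that \eqref{moments} can be
written as
\begin{equation}\label{Lfive}
L(h)=\frac{Eh(f\xi)-gh(0)}f+\frac{f^2g}{12}\nabla^4h(0)
+\frac{f^3g}{24}E(\xi\cdot\nabla)^3\nabla^2h(0),\qquad h\in\cP_5 .
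\end{equation}

A. The obstruction comes from the quadratic
\[
q(y)=|y|^2-f\,b\cdot y-fD=\sum_j\frac{u_j(u_j-f)}{p_j}-g .
\]
It satisfies $q(0)=-fD$, and $q(f\xi)=-fgD$ for every value of $J$. Hence
\eqref{Lfive} gives $L(qh)=0$ for $h\in\cP_1$.

For a form $h$ of degree $k$ we have
$\nabla^2(|y|^2h)=(2D+4k)h+|y|^2\nabla^2h$. In particular
$\nabla^4(|y|^2(y\cdot\theta)^2)=8(D+2)|\theta|^2$, and so
\begin{equation}\label{qtwo}
L\big(q\,(y\cdot\theta)^2\big)=f^2g\Big(-D+\frac{2(D+2)}3\Big)|\theta|^2
=\frac{f^2g(4-D)}3|\theta|^2 .
\end{equation}
Summing over an orthonormal basis gives
\begin{equation}\label{qsq}
L(q^2)=\tfrac13f^2g\,(d-1)(5-d).
\end{equation}
This is negative when $d\ge6$, and Lemma~\ref{lem:reduce}(a) applies with
$k=4$.

For $d=5$ we need one more degree. We have
$\nabla^4((b\cdot y)(y\cdot\theta)^3)=24|\theta|^2\,b\cdot\theta$ and
$E|\xi|^2(\xi\cdot\theta)=b\cdot\theta$. With $\mu_3=E(\xi\cdot\theta)^3$, the
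three terms of \eqref{Lfive} give
\begin{align*}
\frac{L(q\,(y\cdot\theta)^3)}{f^3g}
&=-D\mu_3-2|\theta|^2\,b\cdot\theta
+\frac{(2D+12)\mu_3+6|\theta|^2\,b\cdot\theta}4\\
&=\frac{(6-D)\mu_3-|\theta|^2\,b\cdot\theta}2 .
\end{align*}
Take $D=4$ and choose $\theta$ so that $y\cdot\theta=y_1$. Then
$|\theta|^2=p_1(1-p_1)$, $\mu_3=|\theta|^2(1-2p_1)$ and
$b\cdot\theta=1-5p_1$. Therefore
\[
L(qy_1^3)=\tfrac12f^3g\,p_1(1-p_1^2)>0 .
\]
By \eqref{qsq}, a probability measure agreeing with $L$ on $\cP_5$ would be
carried by $\{q=0\}$, and so it would give $qy_1^3$ the integral $0$. Hence no
such measure exists, and Lemma~\ref{lem:reduce}(a) applies with $k=5$.

B. By Lemma~\ref{lem:scheme}(i) it suffices to find a random point of $\Sx$
with the moments $m_1,m_2,m_3$ of \eqref{moments}. If $1/f$ is an integer,
average $1/f$ independent copies of $e_J$. If $f\le p_*/4$, take $y=\xi$ with
probability $f^2$, and otherwise take
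\[
y_j=\sqrt{\frac f{1+f}}\,\Big(\sqrt{p_j}\,\varepsilon_j
-p_j\sum_l\sqrt{p_l}\,\varepsilon_l\Big)
\]
with independent fair signs $\varepsilon_l$. The second vector is symmetric and
has covariance $f(1+f)^{-1}\Cov(e_J)$, so the three moments are correct. It
also satisfies $|y_j|/p_j\le\sqrt f\,(p_*^{-1/2}+\sqrt d)\le1$, so that
$p+y\in\Sx$.

C. The set $\{q=0\}$ is a sphere in $\RR^4$ with centre $fb/2$ and radius $r$,
where $r^2=4f+f^2|b|^2/4$. Since $|b|^2=\sum_j1/p_j-25\le4/p_*$, we have
$f|b|/2\le\sqrt f/5\le r/10$. On the sphere, therefore,
\[
\tau\equiv|y|^2/r^2\in[0.81,1.21]\qquad\text{and}\qquad |y|^2<5f<p_* .
\]
The second inequality gives $|y_j|<p_j$, so the sphere lies in the interior of
$\Sx$.

Every $h\in\cP_4$ can be written as $h_0+qh_1$, with $h_0\in\cP_4$ harmonic and
$h_1\in\cP_2$. By \eqref{qtwo} and \eqref{Lfive},
$L(h)=L(h_0)=(Eh_0(f\xi)-gh_0(0))/f$. The points $0$ and $f\xi$ lie inside the
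sphere, because $q$ is negative there. Relative to the uniform probability
$\sigma$ on the sphere, the Poisson kernel at an inner point $w$ is
$-r^2q(w)|y-w|^{-4}$. Thus
\[
L(h)=4gr^2\int h(y)\,\big(E|y-f\xi|^{-4}-|y|^{-4}\big)\,\sigma(dy),
\qquad h\in\cP_4 .
\]
By Lemma~\ref{lem:scheme}(ii) it remains to show that this density is
nonnegative. Fix $y$ on the sphere and put
\[
X=\frac{|y-f\xi|^2}{|y|^2}-1=\frac{4f^2-2f(y-fb/2)\cdot\xi}{|y|^2}>-1 .
\]
Then $EX=4f^2/|y|^2$ and $EX^2\ge4f^2r^2/|y|^4=EX/\tau$. Since $r\ge2\sqrt f$,
$|\xi|\le p_*^{-1/2}$ and $f\le1/125$, we also have
$\tau X\le f+\sqrt{f/p_*}\le0.208$. The function $(3+2X)/(1+X)^2$ is
decreasing, so
\[
\frac{3+2X}{(1+X)^2}\ge\frac{\tau(3\tau+0.416)}{(\tau+0.208)^2}\ge2\tau .
\]
For the last step, note that $3\tau+0.416-2(\tau+0.208)^2$ is concave, and is
positive at $0.81$ and at $1.21$. Finally,
\[
E(1+X)^{-2}=1-2EX+E\Big[X^2\frac{3+2X}{(1+X)^2}\Big]
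\ge1-2EX+2\tau EX^2\ge1 .\qedhere
\]
\end{proof}

An exponential bound needs less than equality in law. An inequality between
moment generating functions would do, provided that it kept the variances. This
also fails from five colours on.

\begin{thm}\label{thm:mgf}
Let $d\ge5$. There is $\epsilon>0$ such that the following holds for all large
$N$. If a scheme satisfies $Ee^{\ip\theta H}\le Ee^{\ip\theta S}$ for all
$\theta\in[-1/2,1/2]^d$, then for some $x\in\RR^d$
\[
\Var\ip xS>(1+\epsilon)\Var\ip xH=(1+\epsilon)\,n(1-f_n)\sigma_N^2(x).
\]
Here $\sigma_N^2(x)$ is the population variance when the balls of colour $j$
are labelled $x_j$.
\end{thm}

\begin{proof}[\bf Proof]
If not, then along a subsequence there are dominating schemes with
$\Cov(S)\le(1+o(1))\Cov(H)$ which converge weakly to some $\nu$. Then
$\Lambda_\nu-\Lambda_L\ge0$ near $0$ in $\RR^d$. Its first nonzero Taylor term,
if there is one, is therefore nonnegative and of even degree. The covariance
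bound makes the quadratic term nonpositive. Hence the terms of degree at most
three vanish, and $\nu=L$ on $\cP_3$.

By \eqref{lead}, $(\nu-L)((y\cdot\theta)^4)\le0$ for all $\theta$. Averaging
over $|\theta|=1$ gives $(\nu-L)(|y|^4)\le0$, with equality only if the quartic
term vanishes identically. Since $q^2-|y|^4\in\cP_3$, we obtain
$0\le\nu(q^2)\le L(q^2)$. For $d\ge6$ this contradicts \eqref{qsq}. For $d=5$
it forces equality. Then the quartic term vanishes, and hence so does the
quintic term. Thus $\nu=L$ on $\cP_5$, which was ruled out in the proof of
Theorem~\ref{thm:five}-A.
\end{proof}

\section{Approximation to all orders when $d=3$ or $d=4$}

\begin{thm}\label{thm:three}
A. If $d=3$ and $f\le p_*$, then $\Delta_N=O(n^{-k})$ for every $k$.\\
B. The same conclusion holds if $d=4$ and $f\le p_*/4$.\\
C. On the other hand, if $d\ge3$ and $f>p_*$, then $\liminf n^k\Delta_N>0$ for
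some finite $k$.
\end{thm}

For A and B we construct a measure having all the moments of $L$, by means of a
planar random walk. For $t\in(0,\infty)^d$ and independent uniform angles
$\alpha_1,\dots,\alpha_d$, put
\[
r_j=\sqrt{p_jt_j},\qquad W=\sum_jr_je^{i\alpha_j},\qquad
\phi(s)=\frac1f\int_0^s\Big(1-\frac gv\Big)_+dv,\qquad K(t)=E\phi(|W|^2).
\]
Extend $K$ by $0$ to $\RR^d$, and let $T=\partial_{t_1}\cdots\partial_{t_d}K$
in the sense of distributions. Let $\Omega=\{t\in\RR^d:\sum_jt_j<1\}$.

\begin{lem}\label{lem:walk}
Suppose that $T$ is a nonnegative measure on $\Omega$, and that it dominates a
positive multiple of Lebesgue measure on the part of $\Omega$ near $p$. Then
$L$ is given by a probability measure on $\Sx$ whose support has nonempty
interior.
\end{lem}

\begin{proof}[\bf Proof]
Fix $x\in\RR^d$ and a real $\omega>\max_jx_j$. If the $t_j$ are independent
exponential variables with rates $\omega-x_j$, then $W$ is complex Gaussian and
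$|W|^2$ is exponential with mean $\Gamma(\omega)$. Hence the Laplace transform
of $T$ at $\omega\one-x$ is
\[
\prod_j(\omega-x_j)\int e^{-\ip{\omega\one-x}t}K(t)\,dt=\psi(\Gamma(\omega)),
\qquad \psi(\Gamma)\equiv\int_0^\infty\phi'(s)e^{-s/\Gamma}ds .
\]
This identity extends analytically to $\operatorname{Re}\omega>\max_jx_j$,
where $\operatorname{Re}\Gamma>0$. Since $s\phi'(s)=(s-g)_+/f$, we have
$\psi'(\Gamma)=e^{-g/\Gamma}/f$. The function $\phi'$ is continuous and
vanishes near $0$, and $\phi''$ has bounded variation. Two integrations by
parts thus give $\psi(\Gamma(\omega))=O(|\omega|^{-2})$.

By Laplace inversion, the image of $e^{\ip xt}T$ under $t\mapsto\sum_jt_j$ is
the continuous function
\[
B_x(s)=\frac1{2\pi i}\int_{c-i\infty}^{c+i\infty}
e^{s\omega}\psi(\Gamma(\omega))\,d\omega ,
\]
where $c$ is large. Integration by parts gives
$B_x(1)=-(2\pi if)^{-1}\int e^{z(\omega)}\Gamma'(\omega)\,d\omega$. At infinity
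$z(\omega)=f\omega+O(1)$ and $\Gamma'(\omega)=O(|\omega|^{-2})$, so the line
can be replaced by a large circle. Another integration by parts and
\eqref{subord} give
\[
B_x(1)=\frac1{2\pi if}\oint e^{z(\omega)}\Gamma(\omega)z'(\omega)\,d\omega
=\sum_{k\ge0}\frac{L(\ip ux^k)}{k!}.
\]

Now restrict $T/\delta$ to the slab $\{1-\delta<\sum_jt_j<1\}$. These measures
are nonnegative and are carried by a fixed compact part of the orthant. Their
moment generating functions $\delta^{-1}\int_{1-\delta}^1B_x(s)\,ds$ tend to
$B_x(1)$ as $\delta\downarrow0$. So they converge weakly to a probability
measure on $\Sx$ with the moments of $L$. By the second hypothesis, this limit
dominates a positive multiple of surface measure near $p$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:three}]
For A and B it suffices, by Lemma~\ref{lem:scheme}(iii), to verify the
hypotheses of Lemma~\ref{lem:walk}. Since $f\le p_*$, the Cauchy--Schwarz
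inequality gives
\begin{equation}\label{allsteps}
\sum_{l\ne j}r_l\le\Big((1-p_j)\sum_lt_l\Big)^{1/2}<\sqrt g
\qquad\text{for }t\in\Omega\cap[0,\infty)^d .
\end{equation}
Thus $K$ vanishes near each point of $\Omega$ on the boundary of the orthant.
In the open orthant, $T$ is a smooth positive multiple of
$\partial_{r_1}\cdots\partial_{r_d}K$.

For smooth $h$ on the plane, and $Z=w+r_1e^{i\alpha_1}+r_2e^{i\alpha_2}$ with
$w$ fixed,
\begin{equation}\label{pair}
\partial_{r_1}\partial_{r_2}Eh(Z)=E[\cos(\alpha_1-\alpha_2)\nabla^2h(Z)] .
\end{equation}
Indeed, by truncation, Fourier inversion and rotation it is enough to take
$h(Z)=e^{i\lambda\operatorname{Re}Z}$. The two sides then differ by a multiple
of $E[\sin\alpha_1\sin\alpha_2\,h(Z)]$, which is $0$ by the symmetry
$\alpha_1\mapsto-\alpha_1$.

The $C^1$ function $\phi(|w|^2)$ has Laplacian $(4/f)1\{|w|^2>g\}$, and $|W|$
has no atoms. Mollifying and applying \eqref{pair}, we obtain
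\[
\partial_{r_1}\partial_{r_2}K=\frac4fA(r,g),\qquad
A(r,s)\equiv E[\cos\alpha;\ |W|^2>s],\qquad \alpha\equiv\alpha_1-\alpha_2 .
\]
Write $U=|r_1e^{i\alpha_1}+r_2e^{i\alpha_2}|$, so that
$U^2=r_1^2+r_2^2+2r_1r_2\cos\alpha$.

A. By the Cauchy--Schwarz inequality,
\[
r_3+(r_1^2+r_2^2)^{1/2}\le(p_3+\max(p_1,p_2))^{1/2}\le\sqrt g .
\]
Hence $U+r_3>\sqrt g$ implies $\cos\alpha>0$. Given $\alpha_1$ and $\alpha_2$,
the event $|W|^2>g$ has probability $\pi^{-1}\arccos(v\wedge1)$, where
$v=(g-U^2-r_3^2)/(2Ur_3)$. By \eqref{allsteps}, both $U$ and $r_3$ are less
than $\sqrt g$. So $v>-1$ and $\partial v/\partial r_3\le-1/(2U)\le-1/2$. Also,
$v<1$ exactly when $U+r_3>\sqrt g$. It follows that
\[
\partial_{r_3}A(r,g)\ge\frac1{2\pi}E[\cos\alpha;\ U+r_3>\sqrt g\,]\ge0 .
\]
The middle expression is continuous in $t$. It is positive at $t=p$, where
$r_1+r_2+r_3=1$. This verifies both hypotheses.

B. Put $\beta=\alpha_3-\alpha_4$ and
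$F(r,s)=E[\cos\alpha\cos\beta;\ |W|^2>s]$. Let $\chi$ be a smooth probability
density supported in $(g,g+\epsilon)$. The function
$h(w)=\int_0^{|w|^2}\chi$ has Laplacian $4(s\chi)'$, evaluated at $s=|w|^2$.
Applying \eqref{pair} to the third and fourth steps gives
\[
\partial_{r_3}\partial_{r_4}\int\chi(s)A(r,s)\,ds
=4\int(s\chi(s))''F(r,s)\,ds .
\]
Letting $\epsilon\downarrow0$, we see that it suffices to prove two facts:
$F(r,\cdot)$ is convex on $(g,\infty)$, and $\partial_s^2F$ is bounded away
from $0$ for $t\in\Omega$ near $p$ and $s>g$ near $g$.

We first show that the steps are nearly parallel whenever $\sum_jt_j\le1$ and
$|W|^2\ge g$. Rotate so that $W>0$. Every $\cos\alpha_j$ is positive, since any
three steps have total length at most $\sqrt{1-p_*}<\sqrt g$. Moreover
$g\le W^2\le\sum_jp_j\cos^2\alpha_j$, so that
$\sum_j\sin^2\alpha_j\le f/p_*\le1/4$. Hence, for $j\ne l$,
\[
\cos(\alpha_j-\alpha_l)
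\ge\cos\alpha_j\cos\alpha_l-|\sin\alpha_j\sin\alpha_l|
=\frac{1-\sin^2\alpha_j-\sin^2\alpha_l}
{\cos\alpha_j\cos\alpha_l+|\sin\alpha_j\sin\alpha_l|}\ge\frac34 .
\]

Let $V=|r_3e^{i\alpha_3}+r_4e^{i\alpha_4}|$, and let $\gamma$ be the angle
between the sum of the first two steps and the sum of the last two. Then
$\alpha,\beta,\gamma$ are independent and uniform modulo $2\pi$, and
$|W|^2=U^2+V^2+2UV\cos\gamma$. When $|W|^2\ge g$, the last display shows that
all three angles have cosine at least $3/4$. Use the coordinates
$(\sin\alpha,\sin\beta,\gamma)\in(-1,1)^2\times(-\pi/2,\pi/2)$. For $s\ge g$,
the quantity $(2\pi)^3F(r,s)$ is then the volume of $\{|W|^2>s\}$, which is a
relatively compact subset of this box.

Fix a unit vector $a\in\RR^3$, and let $\Phi(\tau)$ be the value of $|W|^2$ at
the point $\tau a$ of the box, $\tau\ge0$. Differentiation gives
\begin{equation}\label{ray}
-\frac{\Phi'(\tau)}{2\tau^2}
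=r_1r_2a_1^2\frac{U+V\cos\gamma}{\tau U\cos\alpha}
+r_3r_4a_2^2\frac{V+U\cos\gamma}{\tau V\cos\beta}
+UV\frac{a_3\sin(\tau a_3)}{\tau^2}\equiv\Psi(\tau)>0 .
\end{equation}
We claim that $\Psi'<0$ wherever $\tau>0$ and $\Phi\ge g$. The quantities $U$,
$V$ and $\cos\gamma$ are positive and nonincreasing in $\tau$. The third term
of \eqref{ray} therefore has negative derivative if $a_3\ne0$. If $a_1\neq0$,
we may take $\alpha>0$, and the denominator of the first term is proportional
to $U\sin\alpha\cos\alpha$. With $c=\cos\alpha\ge3/4$ and
$U^2\ge2r_1r_2(1+c)$, we have
\[
\frac{d}{d\alpha}\log(U\sin\alpha\cos\alpha)
\ge\frac{2c^2-1}{c\sin\alpha}-\frac{\sin\alpha}{2(1+c)}
=\frac{5c^2-c-2}{2c\sin\alpha}>0 .
\]
The second term is treated in the same way, and the claim follows.

Let $\tau_a(s)$ be the inverse of $\Phi$ for $g\le s<\Phi(0)=(\sum_jr_j)^2$,
and let $\tau_a(s)=0$ for $s\ge\Phi(0)$. On the first range $\tau_a^3$
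decreases to $0$, and
\[
\frac{d^2}{ds^2}\tau_a^3=-\frac{3\Psi'(\tau_a)}{4\tau_a^2\,\Psi(\tau_a)^3}>0 .
\]
So $\tau_a^3$ is convex on $[g,\infty)$. Integrating over the unit sphere shows
that $(2\pi)^3F(r,s)=\frac13\int\tau_a(s)^3\,da$ is convex too. At $t=p$ we
have $\Phi(0)=1>g$. By continuity and compactness, the displayed second
derivative is bounded away from $0$, uniformly in $a$, for $t\in\Omega$ near
$p$ and $s\ge g$ near $g$. This proves both facts.

C. Say $p_1<f$. If the conclusion fails, then Lemma~\ref{lem:reduce}(a) and
weak compactness give a probability measure $\rho$ on $\Sx$ with all the
moments of $L$. For $x\in(0,\infty)^d$ let $v>0$ solve
\begin{equation}\label{saddle}
\sum_j\frac{p_jv}{v+x_j}=g .
\end{equation}
By \eqref{subord}, $f\int(z(\omega)-\ip ux)^{-1}d\rho=\Gamma(\omega)$ for large
$|\omega|$. For real $\omega\le-v$ we have $\omega\Gamma(\omega)\ge g$, and so
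$z(\omega)\le0$. The identity therefore continues analytically to $\omega=-v$,
where $z=0$. There it reads
\begin{equation}\label{inv}
\int\frac{\rho(du)}{\ip ux}=\frac g{fv}.
\end{equation}

Put $x_1=1/s$ and $\ell(u)=\sum_{j\ge2}u_jx_j$. The left side of \eqref{inv}
is
\[
\int_{u_1=0}\frac{d\rho}{\ell(u)}+s\int_{u_1>0}\frac{d\rho}{u_1+s\ell(u)} .
\]
The second term tends to $0$ as $s\downarrow0$, by bounded convergence. By
monotone convergence, the right derivative at $s=0$ is
$\int_{u_1>0}u_1^{-1}d\rho$. This does not depend on $x_2,\dots,x_d$.

On the other side, $1-p_1>g$, so \eqref{saddle} has a solution $v_0>0$ at
$s=0$. Put $a_j=v_0/(v_0+x_j)$. Implicit differentiation gives
\[
\frac d{ds}\,\frac1v\,\Big|_{s=0}=\frac{p_1}{\sum_{j\ge2}p_ja_j(1-a_j)} .
\]
Every $a\in(0,1)^{d-1}$ with $\sum_{j\ge2}p_ja_j=g$ arises in this way: take
$x_j=1/a_j-1$. So the strictly convex function $\sum_{j\ge2}p_ja_j^2$ is
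constant on a convex set of dimension $d-2\ge1$. This is a contradiction.
\end{proof}

\section{Some comparisons and connections}

\subsection{Comparisons: two samples and large sampling fractions}

Consider two independent samples of equal size $n$ from one continuous
distribution, as in Section 3 of \cite{GW16}. The ranks of the first sample are
drawn without replacement from $\{1,\dots,2n\}$. Cut the ranks into $d$ blocks
of sizes $2np_j+O(1)$. The two-sample empirical process at the cut points is
then an affine image of $H$, with $f=1/2$. In this case, and for larger $f$, we
obtain exact orders for all positive proportions.

\begin{cor}
(a) If $f=1/2$ and $d\ge4$, then $\Delta_N\asymp n^{-1}$.\\
(b) If $f>1/2$ and $d\ge3$, then $\Delta_N\asymp n^{-1/2}$.
\end{cor}

\begin{proof}[\bf Proof]
Polarizing \eqref{moments} gives $L(y_1y_2)=-fp_1p_2$,
$L(y_1y_2y_3)=2f^2p_1p_2p_3$ and
$L(y_1y_2y_3y_4)=(2f^2g-3f^3)p_1p_2p_3p_4$, where $y=u-p$. Hence
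\[
L(u_1u_2u_3)=p_1p_2p_3\,g(1-2f),\qquad
L(u_1u_2u_3u_4)=p_1p_2p_3p_4\,g(1-5f+5f^2).
\]
The first is negative for $f>1/2$, and the second is negative for $f=1/2$. Both
polynomials are nonnegative on $\Sx$, so Lemma~\ref{lem:reduce}(a) gives the
lower bounds. The upper bound in (a) is Theorem~\ref{thm:five}-B. For (b),
apply Lemma~\ref{lem:scheme}(i) with $k=2$ to
$g\delta_p+f\sum_jp_j\delta_{e_j}$.
\end{proof}

None of this contradicts the tail bounds conjectured in \cite{GW16}. Our
results concern a single family of independent draws which serves all
directions at once. They show that, from four evaluation points on, no such
family reproduces the sample, or dominates it in the sense of
Theorem~\ref{thm:mgf}, while keeping the factor $1-f_n$ for large $N$.

\subsection{Connections: why five colours?}

The numbers $\kappa_k$ in Section 2 are free cumulants. Multiplying them by
$f^{k-1}$ is the free compression of Nica and Speicher \cite{NS}. Thus each
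one-dimensional projection of $L$ is a probability law, and the issue is
whether these laws fit together. In the terminology of \cite{SW}, $L$ is the
Wigner distribution of $d$ compressed projections, and the proof of
Theorem~\ref{thm:three} decides its positivity when $d=3$.

The following remark explains the threshold, although no proof above uses it.
As $f\downarrow0$, each unit projection of $y/\sqrt f$ tends to the standard
semicircle law. The uniform law on the sphere of radius $2$ in $\RR^4$ has
these projections, and so do its shadows in lower dimensions. In $\RR^D$ such a
law would have $\Var|y|^2=D(4-D)/3$, so none exists for $D\ge5$. Five colours
correspond to the borderline dimension $D=4$.

\medskip
\noindent{\bf Questions:} The constants $1/4$ and $1/25$ have not been
optimized. For $d=4$, exactly which $f\le p_*$ allow approximation to all
orders? What is the true order of $\Delta_N$ in parts A and B of
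Theorem~\ref{thm:three}?

\begin{thebibliography}{99}\small
\bibitem{AGP} O. Arizmendi, J. Garza-Vargas and D. Perales (2023). Finite free
cumulants: multiplicative convolutions, genus expansion and infinitesimal
distributions. \emph{Trans. Amer. Math. Soc.} 376.
\bibitem{DKT} C. Daskalakis, G. Kamath and C. Tzamos (2015). On the structure,
covering, and learning of Poisson multinomial distributions. arXiv:1504.08363.
\bibitem{DF} P. Diaconis and D. Freedman (1980). Finite exchangeable sequences.
\emph{Ann. Probab.} 8.
\bibitem{DKS} I. Diakonikolas, D. M. Kane and A. Stewart (2016). The Fourier
transform of Poisson multinomial distributions and its algorithmic
applications. \emph{Proc. STOC}.
\bibitem{Ehm} W. Ehm (1991). Binomial approximation to the Poisson binomial
distribution. \emph{Statist. Probab. Lett.} 11.
\bibitem{GLP} S. Ghosh, T. M. Liggett and R. Pemantle (2017). Multivariate CLT
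follows from strong Rayleigh property. \emph{Proc. ANALCO}.
\bibitem{GW16} E. Greene and J. A. Wellner (2016). Finite sampling
inequalities: an application to two-sample Kolmogorov--Smirnov statistics.
\emph{Stochastic Process. Appl.} 126. arXiv:1502.00342.
\bibitem{GW17} E. Greene and J. A. Wellner (2017). Exponential bounds for the
hypergeometric distribution. \emph{Bernoulli} 23. arXiv:1507.08298.
\bibitem{HM} P. Harremo\"es and F. Mat\'u\v s (2020). Bounds on the information
divergence for hypergeometric distributions. arXiv:2002.03002.
\bibitem{Hoef} W. Hoeffding (1963). Probability inequalities for sums of
bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem{HK} J. Hoskins and Z. Kabluchko (2023). Dynamics of zeroes under
repeated differentiation. \emph{Exp. Math.} 32.
\bibitem{NS} A. Nica and R. Speicher (1996). On the multiplication of free
$n$-tuples of non-commutative random variables. \emph{Amer. J. Math.} 118.
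\bibitem{Oui} F. Ouimet (2021). On the Le Cam distance between multivariate
hypergeometric and multivariate normal experiments. arXiv:2107.11565.
\bibitem{SW} R. Schwonnek and R. F. Werner (2020). The Wigner distribution of
$n$ arbitrary observables. \emph{J. Math. Phys.} 61.
\bibitem{SZ} P. D. Seymour and T. Zaslavsky (1984). Averaging sets: a
generalization of mean values and spherical designs. \emph{Adv. Math.} 52.
\bibitem{Ste} S. Steinerberger (2019). A nonlocal transport equation describing
roots of polynomials under differentiation. \emph{Proc. Amer. Math. Soc.} 147.
\bibitem{VM} V. A. Vatutin and V. G. Mikhailov (1982). Limit theorems for the
number of empty cells in an equiprobable scheme for group allocation of
particles. \emph{Theory Probab. Appl.} 27.
\end{thebibliography}

\end{document}
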